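\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}

\begin{document}

\title{\small\bf A SHORT PROOF OF THE CAUCHY LIMIT FOR FRACTIONAL ORNSTEIN-UHLENBECK PROCESSES IN THE NON-ERGODIC CASE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ solve $dX_t=\theta X_tdt+dB_t$, $X_0=0$, where $\theta>0$ and $B$ is a fractional Brownian motion with Hurst index $H$. For $H>\frac12$, Belfadli, Es-Sebaiy and Ouknine showed that the least squares estimator $\widehat\theta_t$ is strongly consistent and that $e^{\theta t}(\widehat\theta_t-\theta)$ converges in law to a Cauchy variable of scale $2\theta$. We give a short proof of both results, valid for every $H\in(0,1)$. It rests on ordinary calculus and on two symmetries of $B$, time inversion and time reversal. No limiting variance has to be evaluated.
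\end{abstract}

\section{Introduction}

Let $B$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, and let $X$ be the solution of
\begin{equation}\label{OU}
X_t=\theta\int_0^tX_s\,ds+B_t,\qquad t\geq0.
\end{equation}
The drift $\theta$ is unknown and is to be recovered from the path of $X$ on $[0,t]$. For $H>\frac12$, the least squares estimator (LSE) is $\int_0^tX_sdX_s\big/\int_0^tX_s^2ds$, with a Young integral in the numerator. It equals
\begin{equation}\label{LSE}
\widehat\theta_t=\frac{X_t^2}{2\int_0^tX_s^2\,ds},\qquad t>0,
\end{equation}
and, following \cite{EEO}, we take (\ref{LSE}) as the definition for all $H$.

Cauchy limits for explosive models were first found in discrete time, by White \cite{White}. Anderson \cite{Anderson} explained them by approximating the normalized error with a ratio of two geometrically weighted sums, one dominated by the latest innovations and the other by the earliest. Blumensaat \cite{Blu} has recently extended this analysis to dependent innovations, including stationary mixing ones. For equation (\ref{OU}) with $\theta>0$ and Brownian noise, see Basawa and Scott \cite{BS} and Dietz and Kutoyants \cite{DK}.

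With fractional noise, the ergodic case $\theta<0$ was treated by Hu and Nualart \cite{HN}, whose estimator uses a Skorohod integral. For $\theta>0$ and $H>\frac12$, Belfadli, Es-Sebaiy and Ouknine \cite{BEO} proved that, as $t\to\infty$,
\[
\widehat\theta_t\longrightarrow\theta\ \mbox{ almost surely},\qquad
e^{\theta t}\big(\widehat\theta_t-\theta\big)\law2\theta\,\mathcal C(1),
\]
where $\mathcal C(1)$ has density $1/(\pi(1+x^2))$. Their argument builds on Es-Sebaiy and Nourdin \cite{EN} and uses Malliavin calculus. The simplest earlier proof we know is due to El Machkouri, Es-Sebaiy and Ouknine \cite{EEO}. It avoids Malliavin calculus and covers all $H\in(0,1)$, as well as other Gaussian noises; Lu \cite{Lu} verified its hypotheses for a further class of noises.

The aim of this note is to simplify the proof again. Three steps are common to \cite{BEO} and \cite{EEO}, and we need none of them. (Statements of \cite{EEO} are numbered as in its arXiv version.)
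\begin{itemize}
\item[i)] Both papers expand the numerator of $\widehat\theta_t-\theta$ into a product plus iterated integrals, and then bound moments of the remainder (Lemma 2.3 and the proof of Theorem 2.2 in \cite{EEO}). We keep the numerator in a form that is linear in $X$ and insert the pathwise estimate $X_t=\xi e^{\theta t}+O(t^2)$, where $\xi$ is a Gaussian variable. The same estimate gives consistency.
\item[ii)] Both compute the limiting variance of $e^{-\theta t}\int_0^te^{\theta s}dB_s$ in terms of the Gamma function (Lemmas 3.1, 3.2 and Proposition 3.1 in \cite{EEO}). The scale $2\theta$ appears only on comparing the result with a second variance. In our proof the two variables in the ratio are the same average, taken of $B$ and of its time reversal, so their variances agree in the limit by symmetry.
\item[iii)] Both prove a limit theorem jointly with an arbitrary functional of the noise (Lemma 2.4 in \cite{EEO}). We only need the convergence of one $2\times2$ covariance matrix.
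\end{itemize}

Several ingredients are borrowed. The reduction to a ratio is Anderson's scheme, and an almost sure form of it in discrete time is in \cite{Blu}. Formula (\ref{solution}) and the expression of $\xi$ as an ordinary integral appear in \cite{EEO}, and Lemma \ref{identity} is a rearrangement of the opening step in the proof of their Lemma 2.3. Consistency is deduced from the convergence of $e^{-\theta t}X_t$ as in \cite{BEO,EEO,KMR}, and almost sure growth bounds on the noise have served this purpose before, for instance in \cite{DKMR}. The two symmetries of $B$ are classical. Our contribution is to combine these facts so that steps i)--iii) become unnecessary. No result of the papers above is assumed.

Section 2 derives from the covariance of $B$ the few properties that we use. Section 3 proves the strong consistency (Theorem \ref{consistency}) and then the Cauchy limit (Theorem \ref{cauchy}).

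\section{Preliminaries}

The process $B=(B_t)_{t\geq0}$ is continuous, centered and Gaussian, with covariance
\[
R(u,v)=\tfrac12\left(u^{2H}+v^{2H}-|u-v|^{2H}\right).
\]
This formula is equivalent to $B_0=0$ and $E(B_u-B_v)^2=|u-v|^{2H}$. For $u,v>0$ we have $R(u,v)>0$, because $|u-v|<\max(u,v)$.

\medskip\noindent\emph{Time inversion.} Since $(uv)^{2H}R(1/u,1/v)=R(u,v)$, the continuous process $(u^{2H}B_{1/u})_{u>0}$ has the same law as $(B_u)_{u>0}$. It therefore tends to $0$ almost surely as $u\downarrow0$, which means that $B_t=o(t^{2H})$ as $t\to\infty$. Hence there is an almost surely finite random variable $K$ such that
\begin{equation}\label{growth}
|B_t|\leq K(1+t)^2,\qquad t\geq0.
\end{equation}

\noindent\emph{Time reversal.} For fixed $t$, the process $(B_t-B_{t-v})_{0\leq v\leq t}$ starts from $0$, and its increments have the same variances as those of $B$. Thus
\begin{equation}\label{reversal}
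E\big[(B_t-B_{t-u})(B_t-B_{t-v})\big]=R(u,v),\qquad u,v\in[0,t].
\end{equation}

\noindent\emph{The Young integral.} This notion is needed only to identify (\ref{LSE}) with the estimator of \cite{BEO}. Let $H>\frac12$. By Kolmogorov's criterion, $B$ is locally H\"older continuous of some order greater than $\frac12$, and by (\ref{OU}) so is $X$. Along partitions of $[0,t]$ with mesh tending to $0$,
\[
2\sum_iX_{t_i}(X_{t_{i+1}}-X_{t_i})=X_t^2-\sum_i(X_{t_{i+1}}-X_{t_i})^2\longrightarrow X_t^2,
\]
that is, $\int_0^tX_sdX_s=\frac12X_t^2$.

\section{Asymptotics of the least squares estimator}

From now on $\theta>0$ and $H\in(0,1)$ are fixed, and $\mu(du)=\theta e^{-\theta u}du$ denotes the exponential law on $[0,\infty)$. By (\ref{OU}), the function $Y=X-B$ solves $Y'=\theta Y+\theta B$ with $Y_0=0$, so
\begin{equation}\label{solution}
X_t=B_t+e^{\theta t}\int_0^tB_u\,\mu(du).
\end{equation}
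We average $B$ and its time reversal against $\mu$:
\[
\xi=\int_0^\infty B_u\,\mu(du),\qquad \eta_t=\int_0^t(B_t-B_{t-v})\,\mu(dv).
\]
These integrals converge pathwise by (\ref{growth}), and in $L^2(\Omega)$ because $\int_0^\infty u^H\mu(du)<\infty$. So $(\xi,\eta_t)$ is a centered Gaussian vector whose covariances are given by Fubini's theorem. In particular,
\begin{equation}\label{sigma}
\sigma^2:=E\xi^2=\int_0^\infty\!\!\int_0^\infty R(u,v)\,\mu(du)\mu(dv)\in(0,\infty),
\end{equation}
and $\xi\neq0$ almost surely.

\subsection{Strong consistency of the LSE}

\begin{theorem}\label{consistency}
With probability one, $\widehat\theta_t\to\theta$ as $t\to\infty$.
\end{theorem}

The proof rests on one pathwise estimate, which will also serve for the limit law.

\begin{lemma}\label{expansion}
There is an almost surely finite random variable $K'$ such that
\begin{equation}\label{main}
\big|X_t-\xi e^{\theta t}\big|\leq K'(1+t)^2,\qquad t\geq0.
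\end{equation}
Consequently, almost surely as $t\to\infty$,
\begin{equation}\label{limits}
e^{-\theta t}X_t\longrightarrow\xi,\qquad
D_t:=2e^{-2\theta t}\int_0^tX_s^2\,ds\longrightarrow\frac{\xi^2}{\theta}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{expansion}]
By (\ref{solution}),
\[
X_t-\xi e^{\theta t}=B_t-e^{\theta t}\int_t^\infty B_u\,\mu(du)=B_t-\int_0^\infty B_{t+u}\,\mu(du).
\]
Since $1+t+u\leq(1+t)(1+u)$, the bound (\ref{growth}) gives (\ref{main}) with $K'=K+K\int_0^\infty(1+u)^2\mu(du)$. The first limit in (\ref{limits}) follows, and it implies the second by L'H\^opital's rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
We have $\widehat\theta_t=(e^{-\theta t}X_t)^2/D_t$. Since $\xi\neq0$ almost surely, (\ref{limits}) shows that this tends to $\theta$.
\end{proof}

\subsection{Limit distribution of the LSE}

We first express the numerator of $\widehat\theta_t-\theta$ through the reversed noise.

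\begin{lemma}\label{identity}
For all $t\geq0$,
\begin{equation}\label{numerator}
X_t^2-2\theta\int_0^tX_s^2\,ds=B_t^2+2\theta\int_0^tX_s(B_t-B_s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and put $f(s)=X_s+B_t-B_s$. By (\ref{OU}), $f$ is of class $C^1$ with $f'(s)=\theta X_s$. Also $f(0)=B_t$ and $f(t)=X_t$. So (\ref{numerator}) is the identity $f(t)^2-f(0)^2=2\int_0^tf'(s)f(s)\,ds$.
\end{proof}

\begin{theorem}\label{cauchy}
As $t\to\infty$,
\[
e^{\theta t}\big(\widehat\theta_t-\theta\big)\law2\theta\,\mathcal C(1).
\]
\end{theorem}

The Cauchy law comes from the following lemma.

\begin{lemma}\label{pair}
As $t\to\infty$, $(\xi,\eta_t)\law(\sigma N_1,\sigma N_2)$, where $N_1$ and $N_2$ are independent standard normal variables.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pair}]
The vector is centered Gaussian and $E\xi^2=\sigma^2$, so it suffices to show that $E\eta_t^2\to\sigma^2$ and $E(\xi\eta_t)\to0$. By (\ref{reversal}) and (\ref{sigma}),
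\[
E\eta_t^2=\int_0^t\!\!\int_0^tR(u,v)\,\mu(du)\mu(dv)\longrightarrow\sigma^2.
\]
Next,
\[
E(\xi\eta_t)=\int_0^t\mu(dv)\int_0^\infty\mu(du)\,E\big[B_u(B_t-B_{t-v})\big].
\]
By the Cauchy-Schwarz inequality, the integrand is bounded in absolute value by $u^Hv^H$, which is $\mu\otimes\mu$-integrable. For fixed $u,v$ and $t>u+v$, the integrand equals
\[
\tfrac12\left[t^{2H}-(t-u)^{2H}-(t-v)^{2H}+(t-u-v)^{2H}\right]
=H(2H-1)\int_0^u\!\!\int_0^v(t-a-b)^{2H-2}\,db\,da,
\]
which tends to $0$ as $t\to\infty$ because $H<1$. Dominated convergence gives $E(\xi\eta_t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
On the right-hand side of (\ref{numerator}), drop $B_t^2$ and replace $X_s$ by $\xi e^{\theta s}$. By (\ref{growth}) and (\ref{main}), the error is at most $(K^2+4\theta KK't)(1+t)^4$. What remains is, after the substitution $v=t-s$,
\[
2\theta\xi\int_0^te^{\theta s}(B_t-B_s)\,ds=2e^{\theta t}\xi\eta_t.
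\]
Therefore, almost surely as $t\to\infty$,
\[
e^{\theta t}\big(\widehat\theta_t-\theta\big)
=\frac{e^{-\theta t}}{D_t}\left(X_t^2-2\theta\int_0^tX_s^2\,ds\right)
=\frac{2\xi^2}{D_t}\cdot\frac{\eta_t}{\xi}+\frac{O(t^5e^{-\theta t})}{D_t}.
\]
By (\ref{limits}) and $\xi\neq0$, the factor $2\xi^2/D_t$ tends to $2\theta$ and the last term tends to $0$, both almost surely. By Lemma \ref{pair} and the continuous mapping theorem, which applies since $P(N_1=0)=0$, the ratio $\eta_t/\xi$ converges in law to $N_2/N_1$, a standard Cauchy variable. Slutsky's theorem gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} T. W. Anderson (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30, 676--687.

\bibitem{BS} I. V. Basawa and D. J. Scott (1983). \emph{Asymptotic Optimal Inference for Non-ergodic Models}. Lecture Notes in Statistics 17, Springer.

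\bibitem{BEO} R. Belfadli, K. Es-Sebaiy and Y. Ouknine (2011). Parameter estimation for fractional Ornstein-Uhlenbeck processes: non-ergodic case. \emph{Frontiers in Science and Engineering} 1, 1--16. arXiv:1102.5491.

\bibitem{Blu} K. S. Blumensaat (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

\bibitem{DK} H. M. Dietz and Yu. A. Kutoyants (2003). Parameter estimation for some non-recurrent solutions of SDE. \emph{Statist. Decisions} 21, 29--45.

\bibitem{DKMR} M. Dozzi, Y. Kozachenko, Y. Mishura and K. Ralchenko (2016). Asymptotic growth of trajectories of multifractional Brownian motion, with statistical applications to drift parameter estimation. arXiv:1602.05848.

\bibitem{EEO} M. El Machkouri, K. Es-Sebaiy and Y. Ouknine (2016). Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes. \emph{J. Korean Statist. Soc.} 45, 329--341. arXiv:1507.00802.

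\bibitem{EN} K. Es-Sebaiy and I. Nourdin (2013). Parameter estimation for $\alpha$-fractional bridges. \emph{Springer Proc. Math. Stat.} 34, 385--412.

\bibitem{HN} Y. Hu and D. Nualart (2010). Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80, 1030--1038.

\bibitem{KMR} A. Kukush, Y. Mishura and K. Ralchenko (2017). Hypothesis testing of the drift parameter sign for fractional Ornstein-Uhlenbeck process. \emph{Electron. J. Stat.} 11, 385--400.

\bibitem{Lu} Y. Lu (2022). Parameter estimation of non-ergodic Ornstein-Uhlenbeck processes driven by general Gaussian processes. arXiv:2207.13355.

\bibitem{White} J. S. White (1958). The limiting distribution of the serial correlation coefficient in the explosive case. \emph{Ann. Math. Statist.} 29, 1188--1197.

\end{thebibliography}

\end{document}
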